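# Undecidability of Recurrence for Colored Edge Reinforced Random Walks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Reinforced random walks specify a process through its predictive distributions, and recurrence is the assumption that turns a Markov exchangeable specification into a prior on transition matrices. Fortini and Petrone introduced walks in which edges of the same color share their reinforcement. They proved recurrence on finite strongly connected graphs when the sets of colors available at any two vertices are equal or disjoint. We show that this result cannot be completed to an effective criterion. For every computable binary sequence we construct a finite strongly connected graph with twelve colors on which, almost surely and for all positive initial weights, the successors of a given vertex reproduce the sequence, up to a shift and finitely many errors. No other sequences can be reproduced in this way. The hypothesis on the colors is violated only at vertices with one outgoing edge. It follows that recurrence of colored walks on finite graphs is $\Pi^0_2$-complete, hence undecidable. Moreover, the number of returns of a recurrent walk can grow more slowly than any prescribed computable rate, and its predictive probabilities need not converge.

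## 1. Introduction

A stochastic process can be specified by saying how each observation is predicted from the previous ones. In Bayesian statistics this is a way of assigning a prior without writing it down; see [13] for a review. For Markov chains, the link is a theorem of Diaconis and Freedman [9]. Call a process Markov exchangeable if the probability of a path depends only on its first state and its transition counts. If such a process is also recurrent, it is a mixture of Markov chains. A proposed predictive rule must therefore be checked for two properties, Markov exchangeability and recurrence.

Fortini and Petrone [12] gave predictive conditions for both. They also introduced *colored edge reinforced random walks*, which unify reinforced urn processes [20] and edge reinforced random walks [10]. The edges of a directed graph are colored, and the walker picks one of the available colors with probability proportional to its weight, which then increases by one. The colors are *partitioned* if the sets of colors available at any two vertices are equal or disjoint. In that case the walk on a finite strongly connected graph is recurrent ([12], Proposition 3). The proof bounds a series of predictive probabilities from below, a technique proposed in [12] chiefly for finite state spaces. We ask whether this technique, or any other, can settle recurrence for every coloring of a finite graph.

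Some colorings are known to give non-recurrent walks. Coloring each edge by its endpoint gives the vertex reinforced random walk, which can be trapped in a subgraph, and such traps have been described combinatorially [21, 24]. For vertex reinforcement with a non-symmetric interaction matrix, Benaïm [3] showed that occupation frequencies may fail to converge. On the other hand, when the set of competing colors is selected independently of the past, linear reinforcement of finitely many colors leads to convergent proportions [15]. These results leave room for a combinatorial test of recurrence on finite colored graphs.

Our main result implies that there is no such test, because a colored walk can carry out an arbitrary computation. The walks we construct consist of two Pólya urns that feed each other through a finite control. Their colors are partitioned at all vertices where the walker has a choice.

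Undecidability is known for several other random systems. Examples are stability of walks in an orthant (Gamarnik [14]), almost sure termination of probabilistic programs (Kaminski and Katoen [17], who prove $\Pi^0_2$-completeness), decisiveness of Petri nets with polynomial weights (Finkel, Haddad and Ye [11]), and stationarity of signed Hawkes processes (Baeumer and Kresin [2]). Stochastic reaction networks can simulate Turing machines with small error probability [22], and with probability one in the limit [6]. In those models, quantities can decrease and transitions can be switched off. In a colored walk the weights only increase, the reinforcement is linear, and every edge is always available. Nor can an input be placed in the initial weights, since they do not affect almost sure properties. To our knowledge, no undecidability result was available for linearly reinforced walks.

We borrow several ideas from this literature. Waiting for a run of rare symbols is used as a timer in [1]. Finite automata that turn one unknown bias into another are studied in [19]. Combining summable error probabilities with a program that recovers from errors is the strategy of [6]. The new ingredient is a mechanism that makes two urns overwrite each other with increasing precision, almost surely and from any initial composition.

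Section 2 recalls the model and gives preliminary results. In particular, on a finite strongly connected graph every Markov exchangeable colored walk is recurrent, whereas any two distinct overlapping color sets can destroy recurrence. Section 3 contains the construction and identifies the sequences that a walk can reproduce. In Section 4 we determine the complexity of recurrence and show how the predictive results of [12] break down without Markov exchangeability. The proofs of three preliminary results are in the Appendix.

## 2. Background and preliminary results

### 2.1 Colored edge reinforced random walks

Let $G=(S,E)$ be a finite directed graph, possibly with loops, in which every vertex has an outgoing edge. Each edge $(i,j)$ has a color $c(i,j)$ and a weight $\beta_{i,j}>0$, and each color $c$ has a weight $\alpha_c>0$. The *color set* $C(i)$ of a vertex $i$ is the set of colors of the edges leaving $i$.

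The walk $\mathbf X=(X_n,n\ge0)$ starts at a vertex $x_0$. Given a path $(x_0,\mathbf x,i)$, let $T_{i,j}$ count its crossings of the edge $(i,j)$, and $T_c$ its crossings of edges of color $c$. For an edge $(i,j)$ of color $c$, the predictive rule is
$$
p(j\mid x_0,\mathbf x,i)=\frac{\alpha_c+T_c}{\sum_{c'\in C(i)}(\alpha_{c'}+T_{c'})}\;\frac{\beta_{i,j}+T_{i,j}}{\sum_{j':\,c(i,j')=c}(\beta_{i,j'}+T_{i,j'})}. \tag{1}
$$
In the graphs that we construct, the edges leaving a vertex have distinct colors, so the second factor equals one.

The walk is *recurrent* if $P(X_n=x_0\text{ infinitely often})=1$. We write $\tau_n(i)$ for the time of the $n$th visit to $i$, and $\mathcal F_{\tau_n(i)}$ for the history up to that time. When $\tau_n(i)<\infty$, the $n$th *successor state* of $i$ is $V_{i,n}=X_{\tau_n(i)+1}$.

We often use Lévy's extension of the Borel–Cantelli lemma ([25], Section 12.15), which we call *Lévy's lemma*. Let the events $E_n$ be adapted to a filtration $(\mathcal F_n)$. Then, almost surely, the series $\sum_n \mathbf 1_{E_n}$ and $\sum_nP(E_n\mid\mathcal F_{n-1})$ are both finite or both infinite. In the second case the ratio of their partial sums tends to one.

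### 2.2 Initial weights

The next lemma combines two standard tools, Rubin's exponential embedding (see [7, 23]) and Kakutani's theorem [16].

**Lemma 1.** *Fix the colored graph and the starting vertex. The laws of $\mathbf X$ under any two choices of positive weights are mutually absolutely continuous.*

*Proof.* Give each color $c$ an alarm whose successive waiting times are exponential with rates $\alpha_c,\alpha_c+1,\dots$. Give each edge $(i,j)$ an alarm with rates $\beta_{i,j},\beta_{i,j}+1,\dots$. All waiting times are independent, and an alarm is paused when not in use. At vertex $i$, run the alarms of the colors in $C(i)$ until one rings. Then run the alarms of the edges of that color leaving $i$ until one rings, and cross that edge. By lack of memory, the path follows (1).

The path is a function of the waiting times, and this function does not involve the weights. The Hellinger affinity between the exponential laws with rates $a+k$ and $a'+k$ is
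$$
\frac{2\sqrt{(a+k)(a'+k)}}{a+a'+2k}=1-O(k^{-2}).
$$
There are finitely many alarms, so the product of all the affinities is positive. By Kakutani's theorem, the two laws of the array of waiting times are mutually absolutely continuous. $\diamond$

Thus recurrence is a property of a finite combinatorial object, the colored graph with its starting vertex.

### 2.3 Recurrence and color sets

With partitioned colors, the walk is Markov exchangeable ([12], Section 5.1). Proposition 3 of [12] extends to all Markov exchangeable walks.

**Proposition 1.** *If $G$ is finite and strongly connected and the walk (1) is Markov exchangeable, then almost surely every vertex is visited with positive limiting frequency.*

However, no weaker condition on the family of color sets is sufficient for recurrence.

**Proposition 2.** *Let $C_1$ and $C_2$ be finite sets of colors that are neither equal nor disjoint. There is a finite strongly connected graph, with $C(i)\in\{C_1,C_2\}$ for all $i$, on which the walk started at a suitable vertex $x_0$ almost surely returns only finitely often.*

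Both propositions are proved in the Appendix. They show that, outside the Markov exchangeable case, recurrence depends on how the colors are arranged in the graph.

### 2.4 Counter machines

A *two-counter machine* consists of a finite set $Q$ of states, a distinguished state $q^\star$, and a map
$$
\delta:\;Q\times\{0,1\}^2\to Q\times\{-1,0,1\}^2\times\{0,1\},\qquad (q,e(1),e(2))\mapsto(q',\Delta(1),\Delta(2),b),
$$
such that $\Delta(r)\ge0$ whenever $e(r)=0$. A *configuration* is a state $q$ together with two nonnegative integers $y(1),y(2)$. In one step, the machine evaluates $\delta$ with $e(r)=\mathbf 1_{\{y(r)>0\}}$, moves to $q'$, and adds $\Delta(r)$ to $y(r)$. If $q'=q^\star$, it *prints* the bit $b$. A *run* is the infinite sequence of steps from an arbitrary configuration.

Let $f:\{0,1,2,\dots\}\to\{0,1\}$. An infinite sequence $(b_n)$ *reproduces* $f$ if there is an integer $\kappa$ such that $b_n=f(n+\kappa)$ for all large $n$.

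**Lemma 2.** *From a program for a computable sequence $f$, one can construct a two-counter machine such that every run prints an infinite sequence that reproduces $f$.*

It is essential that the initial configuration is arbitrary, because the early behavior of the walk cannot be controlled. The proof, given in the Appendix, uses restarts with an increasing time limit, as in Blondel *et al.* [5], and Minsky's reduction to two counters [18].

## 3. Successor states of colored walks

For a recurrent Markov exchangeable process, the successors of a state form an exchangeable sequence ([12], Section 2.2). What can they be for a general colored walk? We answer this question for deterministic patterns.

A *two-urn graph* is a finite strongly connected graph with twelve colors, split into two sets of six, in which every vertex is of one of two kinds:

- it has six outgoing edges, carrying the six colors of one of the two sets;
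- it has a single outgoing edge, which we call *forced*.

**Theorem 1.** *From a program for a computable binary sequence $f$, one can construct a two-urn graph $G_f$ and distinct vertices $o,v_0,v_1$ with the following properties.*

*a) For $b=0,1$, the only edge entering $v_b$ is $(o,v_b)$.*

*b) For every starting vertex and all positive weights, the following event has probability one:*
$$
o\text{ is visited infinitely often and, for some integer }\kappa,\quad V_{o,n}=v_{f(n+\kappa)}\text{ for all large }n. \tag{2}
$$

*Conversely, suppose that (2) has positive probability for a binary sequence $f$ and a walk on some finite colored graph with distinct vertices $o,v_0,v_1$. Then $f$ is computable.*

The proof requires a construction and four lemmas. We first comment on the statement and on the idea.

**Remark 1.** If the forced edges of a two-urn graph are all given a thirteenth color, the colors become partitioned, and the walk is a mixture of recurrent Markov chains by [12]. The behavior in Theorem 1 is thus caused entirely by the colors of edges that the walker cannot avoid.

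**Remark 2.** A Pólya urn can be read indefinitely without losing its content, since the draws are conditionally independent with a fixed law $\theta$. It can be overwritten by adding far more balls than it holds. We store a counter $y(r)$ through the relation $\log\theta(r)\approx2^{y(r)}\log\theta(0)$, and let two urns overwrite each other in turn. The difficulty is that a finite control cannot count the balls, so it cannot know how long to write. This is resolved by a martingale, which forces the writing periods to become long enough (Lemma 3).

### 3.1 Construction

Take the machine of Lemma 2, and fix a cyclic permutation $\sigma$ of $Q$.

*Urns.* Two urns, $A$ and $B$, contain balls of six types: the *timer* type $*$, the *data* types $0,1,2$, and the *filler* types $\phi_0,\phi_1$. Initially each urn holds two balls of each type. At any time, one urn is *active* and the other is *idle*. In a *move*, a ball is drawn from the active urn and returned with another of the same type, and then one ball is *deposited* in the idle urn. The two urns therefore always hold the same number of balls.

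*Rounds and epochs.* A *round* consists of $44$ moves. Its first eight draws form its *word*. The round is *final* if the other $36$ draws are all of type $*$. An *epoch* is a sequence of rounds that ends with the first final round. Urn $A$ is active in epochs $1,3,5,\dots$, and urn $B$ in the others.

At the beginning of an epoch we fix a filler type and, for each $r\in\{0,1,2\}$, a *source* $s(r)\in\{0,r\}$ and a *length* $\lambda(r)\in\{2,4,8\}$. In move $9+r$ of each round, the deposit has type $r$ if the word begins with $\lambda(r)$ draws of type $s(r)$. All other deposits have the chosen filler type. In particular, timer balls are never deposited.

*Cycles.* Cycle $j$ consists of epochs $2j-1$ and $2j$. It begins in a machine state $q_j$, with $q_1=q^\star$.

Epoch $2j-1$ tests the counters. It uses the filler $\phi_0$, and $s(r)=r$, $\lambda(r)=4$ for all $r$. For $r=1,2$, consider the first word of the epoch that begins with $(r,r)$ or with $(0,0,0)$. It gives the *answer* $e_j(r)=0$ in the first case, and $e_j(r)=1$ in the second. If both answers are obtained during the epoch, put
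$$
(q_{j+1},\Delta_j(1),\Delta_j(2),b_j)=\delta(q_j,e_j(1),e_j(2)). \tag{3}
$$
Otherwise the cycle *fails*, and we put $q_{j+1}=\sigma(q_j)$, $b_j=0$, and $e_j(r)=1$, $\Delta_j(r)=0$ for $r=1,2$.

Epoch $2j$ updates the counters. It uses the filler $\phi_{b_j}$, with $s(0)=0$, $\lambda(0)=4$ and, for $r=1,2$,
$$
\lambda(r)=2^{2+\Delta_j(r)},\qquad s(r)=\begin{cases}r&\text{if }e_j(r)=1,\\0&\text{if }e_j(r)=0.\end{cases} \tag{4}
$$

*The graph.* Between two moves, the procedure needs to remember only:

- the state $q_j$;
- which urn is active;
- whether the current round is the first of the cycle;
- the answers obtained so far in the cycle;
- the draws made so far in the round.

Write $[q]$ for the memory content at the beginning of a cycle in state $q$. It occurs at no other moment. Let $\mathcal M$ be the finite set of memory contents that can be reached from $[q^\star]$ by some sequence of draws.

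The vertices of $G_f$ are the elements $h\in\mathcal M$ and the pairs $(h,k)$, where $k$ is a type. The colors are the twelve pairs (urn, type). From $h$ there is an edge to each $(h,k)$, colored by the active urn and the type $k$. From $(h,k)$ there is one edge, leading to the memory content that follows the draw $k$. It is colored by the urn and the type of the deposit made in that move. Put
$$
o=[q^\star],\qquad v_b=(o,\phi_b),\quad b=0,1.
$$

Every vertex can be reached from $o$. Conversely, drawing only timer balls completes any cycle, and $88$ such draws lead from $[q]$ to $[\sigma(q)]$ through a failure. Hence $o$ can be reached from every vertex. So $G_f$ is a two-urn graph, and it satisfies a).

Start the walk at $o$, with $\alpha_c=2$ for every color. The current weight of a color is then the number of corresponding balls, and two steps of the walk are one move. We work with this choice until the end of Lemma 6.

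### 3.2 Asymptotic behavior of the urns

Let $n_m$ be the number of balls in each urn at the beginning of epoch $m$. Let $N_m(k)$ be the number of balls of type $k$ in the active urn at that time, and put $\rho_m(k)=N_m(k)/n_m$. Let $R_m$ be the number of rounds of epoch $m$, and $D_m(r)$ the number of its deposits of type $r$. Then
$$
n_{m+1}=n_m+44R_m,\qquad N_{m+1}(*)\le n_m,\qquad D_m(r)+2\le N_{m+1}(r)\le D_m(r)+n_m. \tag{5}
$$
In particular, $n_m\ge m$.

The active urn receives no deposits, so its draws during an epoch are an initial segment of a Pólya sequence. By the Dirichlet representation of such sequences [4], we may generate the process as follows. Given the history $\mathcal G_m$ of the first $m-1$ epochs, sample $\theta_m\sim\text{Dirichlet}(N_m)$. Given $\mathcal H_m=\mathcal G_m\vee\sigma(\theta_m)$, sample an infinite sequence of independent types with law $\theta_m$, and use as many of them as the epoch requires. The history $\mathcal G_{m+1}$ includes $\theta_m$.

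Given $\mathcal H_m$, the variable $R_m$ is geometric with success probability $\theta_m(*)^{36}>0$, and it is independent of the sequence of words. Hence every epoch ends almost surely. Moreover, given $\mathcal H_m$ and $R_m$,
$$
D_m(r)\sim\text{Binomial}(R_m,\pi_m(r)),\qquad \pi_m(r)=\theta_m(s_m(r))^{\lambda_m(r)}, \tag{6}
$$
where the sources $s_m$ and lengths $\lambda_m$ of epoch $m$ are $\mathcal G_m$-measurable.

Below, *eventually* means almost surely for all large indices. The constants in asymptotic statements may be random.

**Lemma 3.** *Eventually $R_m\ge n_m^{10}$.*

*Proof.* Multiply the numbers of timer balls in the two urns, and divide by the common size $n$ of the urns. In one move, the timer count of the active urn is multiplied by $(n+1)/n$ in conditional mean. The timer count of the idle urn does not change, and $n$ becomes $n+1$. The ratio is therefore a nonnegative martingale, and almost surely it has a finite supremum $Z$.

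At the beginning of epoch $m$, the two timer counts are $N_m(*)$ and $N_{m+1}(*)$. Thus
$$
N_m(*)\,N_{m+1}(*)\le Zn_m,
$$
and at least one index $l\in\{m,m+1\}$ satisfies $N_l(*)\le(Zn_l)^{1/2}$. Since $n_l\to\infty$, almost surely
$$
\rho_m(*)\le n_m^{-1/3} \tag{7}
$$
for infinitely many $m$.

Next, $P(R_m\le x\mid\mathcal H_m)\le x\,\theta_m(*)^{36}$ for $x\ge0$, and
$$
E\big(\theta_m(*)^{36}\mid\mathcal G_m\big)=\prod_{i=0}^{35}\frac{N_m(*)+i}{n_m+i}\le\big(36\,\rho_m(*)\big)^{36}.
$$
It follows that $P\big(R_m\le m^{-2}\rho_m(*)^{-36}\big)\le36^{36}m^{-2}$. By the Borel–Cantelli lemma, eventually
$$
R_m>m^{-2}\rho_m(*)^{-36}. \tag{8}
$$

If (7) and (8) hold for some $m$, then $R_m\ge m^{-2}n_m^{12}\ge n_m^{10}$. By (5),
$$
\rho_{m+1}(*)\le n_m/n_{m+1}\le n_{m+1}^{-9/10},
$$
so (7) holds for $m+1$. By induction, (7) holds eventually, and so does the assertion. $\diamond$

As a consequence, almost surely
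$$
n_{m+1}/R_m\to44\qquad\text{and}\qquad\liminf_m10^{-m}\log n_m>0. \tag{9}
$$
For $r=0,1,2$, put $g_m(r)=-\log\theta_m(r)>0$.

**Lemma 4.** *Almost surely, for $r=0,1,2$:*

*i) $g_m(r)=o(\log n_m)$;*

*ii) $\theta_m(r)/\rho_m(r)\to1$, and $g_{m+1}(r)=\lambda_m(r)\,g_m(s_m(r))+\log44+o(1)$;*

*iii) $\liminf_m2^{-m}g_m(r)>0$.*

*Proof.* i) Given $\mathcal G_{m+1}$, the variable $\theta_{m+1}(r)$ has a beta law, and by (5)
$$
E\big(1/\theta_{m+1}(r)\mid\mathcal G_{m+1}\big)=\frac{n_{m+1}-1}{N_{m+1}(r)-1}\le\frac{n_{m+1}}{1+D_m(r)}.
$$
A Binomial$(R,\pi)$ variable $D$ satisfies $E(1/(1+D))\le1/((R+1)\pi)$. Therefore, by (6),
$$
E\left(\frac{R_m\,\pi_m(r)}{n_{m+1}\,\theta_{m+1}(r)}\right)\le1.
$$
By Markov's inequality and the Borel–Cantelli lemma, the ratio inside the expectation is eventually at most $m^2$. Put $\bar g_m=\max_rg_m(r)$. Using (9) and $\lambda_m(r)\le8$, we obtain, eventually,
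$$
\bar g_{m+1}\le8\,\bar g_m+\log(45m^2).
$$
Hence $\bar g_m=O(8^m)$, and i) follows from (9).

ii) Put $\mu_m=R_m\pi_m(r)$. By Lemma 3 and i), eventually $\mu_m\ge n_m^9\ge m^9$. The conditional variance of $D_m(r)$ in (6) is at most $\mu_m$. The variance of $\theta_m(r)/\rho_m(r)$ given $\mathcal G_m$ is at most $1/N_m(r)$. By Chebyshev's inequality, each of the bounds
$$
|D_m(r)-\mu_m|\le m\sqrt{\mu_m},\qquad\left|\frac{\theta_m(r)}{\rho_m(r)}-1\right|\le\frac m{\sqrt{N_m(r)}}
$$
fails with probability at most $m^{-2}$, so both hold eventually.

The first bound and (5) give $N_{m+1}(r)/\mu_m\to1$. The second then gives $\theta_m(r)/\rho_m(r)\to1$. Thus, by (9),
$$
\theta_{m+1}(r)=(1+o(1))\frac{\mu_m}{n_{m+1}}=(1+o(1))\frac{\pi_m(r)}{44},
$$
and we take logarithms.

iii) By ii) and $\lambda_m(r)\ge2$, eventually $\min_rg_{m+1}(r)\ge2\min_rg_m(r)>0$. $\diamond$

The counters stored at the beginning of cycle $j$ are the real numbers
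$$
z_j(r)=\log_2\frac{g_{2j-1}(r)}{g_{2j-1}(0)},\qquad r=1,2.
$$

**Lemma 5.** *Eventually, the following statements hold:*

*i) cycle $j$ does not fail;*

*ii) for $r=1,2$, we have $e_j(r)=0$ if $z_j(r)\le1/4$, and $e_j(r)=1$ if $z_j(r)\ge3/4$;*

*iii) the first draw of cycle $j+1$ has type $\phi_{b_j}$.*

*Proof.* Fix $r\in\{1,2\}$, and put $m=2j-1$, $u=\theta_m(r)^2$ and $w=\theta_m(0)^3$. In the infinite sequence of words sampled for epoch $m$, let $L$ be the index of the first word that begins with $(r,r)$ or $(0,0,0)$. Given $\mathcal H_m$, the mean of $L$ is at most $1/w$, and word $L$ begins with $(r,r)$ with probability $u/(u+w)$. Hence each of the following events has probability at most $m^{-2}$:

- $L>m^2/w$;
- $u/w\le m^{-2}$, and word $L$ begins with $(r,r)$;
- $u/w\ge m^2$, and word $L$ begins with $(0,0,0)$.

Eventually none of them occurs. By Lemmas 3 and 4 i), eventually $m^2/w\le n_m^3\le R_m$. So $L\le R_m$, which proves i).

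For ii), observe that
$$
\log(u/w)=\big(3-2^{1+z_j(r)}\big)\,g_m(0),\qquad 2^{5/4}<3<2^{7/4},
$$
and that $g_m(0)/\log m\to\infty$ by Lemma 4 iii). For large $j$, therefore, $z_j(r)\le1/4$ implies $u/w\ge m^2$, and $z_j(r)\ge3/4$ implies $u/w\le m^{-2}$.

For iii), consider urn $A$ at the beginning of epoch $2j+1$. A ball whose type is not $\phi_{b_j}$ either is a data ball or was present before epoch $2j$. Given $\mathcal G_{2j+1}$, the probability of drawing such a ball is at most
$$
n_{2j}/n_{2j+1}+\sum_{r=0}^2\rho_{2j+1}(r).
$$
These bounds are almost surely summable, by Lemmas 3 and 4. Lévy's lemma gives iii). $\diamond$

The numbers $z_j(r)$ are not known to be close to integers, and they might even be negative. The next lemma shows that this does no harm. The reason is that, by (4), an answer $0$ rewrites the counter from the reference type $0$.

**Lemma 6.** *Almost surely, there are an index $j_1$ and nonnegative integers $y_j(r)$ such that $(q_j,y_j(1),y_j(2))_{j\ge j_1}$ is a run of the machine, with $e_j(r)=\mathbf 1_{\{y_j(r)>0\}}$ and with transitions given by (3).*

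*Proof.* By Lemma 4 ii) and iii),
$$
\log_2g_{m+1}(r)=\log_2\lambda_m(r)+\log_2g_m(s_m(r))+O(2^{-m}).
$$
Apply this to the two epochs of cycle $j$. By (4),
$$
z_{j+1}(r)=e_j(r)\,z_j(r)+\Delta_j(r)+\varepsilon_j(r),\qquad\sum_j|\varepsilon_j(r)|<\infty. \tag{10}
$$
Choose $j_0$ so that the statements of Lemma 5 hold for $j\ge j_0$, and $\sum_{j\ge j_0}|\varepsilon_j(r)|<1/4$ for $r=1,2$. Then (3) holds for $j\ge j_0$.

Fix $r$ and drop it from the notation. It suffices to find nonnegative integers $y_j$, for all large $j$, such that
$$
y_{j+1}=y_j+\Delta_j,\qquad e_j=\mathbf 1_{\{y_j>0\}}. \tag{11}
$$
We distinguish two cases.

(I) Suppose that $e_j=1$ for all $j\ge j_0$. Then $z_j>1/4$ for these $j$, by Lemma 5 ii). Put $y_{j_0}=\lceil z_{j_0}\rceil$, and define the later values by the recursion in (11). By (10), $y_j>z_j-1/4>0$, so (11) holds.

(II) Suppose that $e_l=0$ for some $l\ge j_0$. Put $y_l=0$, and define the later values by the same recursion. We claim that, for $j>l$,
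$$
y_j\ge0,\qquad|z_j-y_j|\le\sum_{i=l}^{j-1}|\varepsilon_i|<\frac14. \tag{12}
$$
This holds for $j=l+1$, because $y_{l+1}=\Delta_l\ge0$ and $z_{l+1}=\Delta_l+\varepsilon_l$. Assume it for $j$.

If $y_j=0$, then $z_j<1/4$, so $e_j=0$. Hence $y_{j+1}=\Delta_j\ge0$ and $z_{j+1}-y_{j+1}=\varepsilon_j$.

If $y_j\ge1$, then $z_j>3/4$, so $e_j=1$. Hence $y_{j+1}\ge0$ and $z_{j+1}-y_{j+1}=z_j-y_j+\varepsilon_j$.

This proves (12) by induction, and also the second equality in (11). $\diamond$

*Proof of Theorem 1.* The construction is effective, and a) has already been checked. Start the walk at $o$ with all color weights equal to $2$. Its visits to $o$ are the beginnings of the cycles in state $q^\star$.

For large $j$, we have $q_{j+1}=q^\star$ exactly when the run of Lemma 6 prints a bit at step $j$, and that bit is $b_j$. By Lemma 5 iii), the corresponding successor of $o$ is $v_{b_j}$. By Lemma 2, the run prints an infinite sequence that reproduces $f$. Thus (2) holds almost surely.

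Now let $x$ be any vertex, and condition on an initial path from $o$ to $x$, which has positive probability. The remainder of the walk is a walk started at $x$, with some positive weights. The event (2) is not affected by deleting an initial segment of the path, so it has probability one for this walk. By Lemma 1, it has probability one for all positive weights. This proves b).

For the converse we use a majority argument that goes back to de Leeuw *et al.* [8]. By Lemma 1, we may take all weights equal to one, so that finite paths have computable rational probabilities. There are fixed integers $\kappa$ and $n_0$ such that the event
$$
U=\{\tau_n(o)<\infty\text{ and }V_{o,n}=v_{f(n+\kappa)}\text{ for all }n\ge n_0\}
$$
has positive probability. By martingale convergence, some finite initial path $\mathbf x$ has $P(U\mid\mathbf x)>1/2$.

Given $n\ge n_0$, compute $P(\tau_n(o)<t,\;V_{o,n}=v_b\mid\mathbf x)$ for $b=0,1$ and $t=1,2,\dots$, until a value exceeds $1/2$. This happens for $b=f(n+\kappa)$, and never for the other bit. So a single program computes all but finitely many values of $f$, and $f$ is computable. $\diamond$

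## 4. Limits of predictive conditions for recurrence

Theorem 3 of [12] derives recurrence from the condition
$$
\sum_{n=0}^\infty p(x_0\mid X_0,\dots,X_n)=\infty\qquad\text{almost surely}, \tag{13}
$$
which is in fact equivalent to recurrence, by Lévy's lemma. We now determine how hard it is to check.

A set of finitely described objects is $\Pi^0_2$ if it has the form $\{a:\forall k\,\exists t\;\mathcal R(a,k,t)\}$, with $\mathcal R$ decidable. It is $\Pi^0_2$-*complete* if, in addition, every $\Pi^0_2$ set reduces to it by a computable map. In that case neither the set nor its complement can be enumerated by an algorithm.

**Theorem 2.** *The set of pairs $(G,x_0)$, where $G$ is a finite colored graph and the walk started at $x_0$ is recurrent, is $\Pi^0_2$-complete. The same is true if $G$ is required to be a two-urn graph.*

*Proof.* Take unit weights, as Lemma 1 allows. The probability $p_{k,t}$ of at least $k$ returns to $x_0$ by time $t$ is a computable rational number. The walk is recurrent if and only if, for every $k\ge1$, there is a $t$ with $p_{k,t}>1-1/k$. Being a two-urn graph is decidable, so both sets are $\Pi^0_2$.

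Now consider a set $W=\{a:\forall k\,\exists t\;\mathcal R(a,k,t)\}$. Let $\ell_a(n)$ be the largest $\ell\le n$ such that every $k<\ell$ has some $t\le n$ with $\mathcal R(a,k,t)$. The sequence $\ell_a$ is nondecreasing, and it is unbounded exactly when $a\in W$. Put $f_a(n)=1$ if $\ell_a(n+1)>\ell_a(n)$, and $f_a(n)=0$ otherwise.

The pair $(G_{f_a},v_1)$ can be computed from $a$. By Theorem 1, the walk visits $v_1$ infinitely often with probability one if $a\in W$, and with probability zero otherwise. $\diamond$

**Remark 3.** No necessary and sufficient condition for recurrence can consist of a finite certificate that an algorithm checks. The same holds for non-recurrence. In particular, non-recurrence cannot be characterized by the presence of a trapping subgraph from a decidable list.

**Example 1. Twin primes.** Let $f(n)=1$ if $n$ and $n+2$ are both prime, and $f(n)=0$ otherwise. The walk on the finite graph $G_f$, started at $v_1$, is recurrent if and only if there are infinitely many twin primes.

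For a Markov exchangeable walk on a finite strongly connected graph, the partial sums in (13) grow linearly, by Proposition 1 and Lévy's lemma. Without Markov exchangeability, no computable lower bound is valid for all recurrent walks.

**Corollary 1.** *Let $\psi$ be a computable, nondecreasing and unbounded sequence of positive integers. There are a two-urn graph and a vertex $x_0$ such that, for all positive weights, the walk is recurrent and*
$$
\sum_{t=0}^{n-1}p(x_0\mid X_0,\dots,X_t)=o(\psi(n))\qquad\text{almost surely}.
$$
*The number of returns to $x_0$ by time $n$ is also $o(\psi(n))$ almost surely.*

*Proof.* Compute integers $t_1<t_2<\cdots$ with $\psi(t_k)\ge k^2$. Let $f$ be the indicator of $\{2t_k:k\ge1\}$, and start the walk on $G_f$ at $v_1$. It is recurrent by Theorem 1.

By time $n$, the walk has left $o$ at most $n$ times. For $n\ge|\kappa|$, the number of returns is therefore at most a random constant plus
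$$
\#\{k:2t_k\le2n\}\le\sqrt{\psi(n)}.
$$
By Lévy's lemma, the sum of the predictive probabilities is asymptotic to the number of returns. $\diamond$

Theorem 1 of [12] states that, for a mixture of recurrent Markov chains, the predictive probabilities at successive visits to a state converge to the random transition probabilities. Every colored walk satisfies condition a) of Theorem 2 in [12], since its predictions depend only on the current state and the transition counts. That condition and recurrence together do not give convergence.

**Corollary 2.** *Let $f$ be a computable binary sequence that is not eventually constant. For all positive weights, the walk on $G_f$ started at $o$ is recurrent, and almost surely*
$$
\liminf_nP\big(V_{o,n}=v_1\mid\mathcal F_{\tau_n(o)}\big)=0,\qquad\limsup_nP\big(V_{o,n}=v_1\mid\mathcal F_{\tau_n(o)}\big)=1.
$$

*Proof.* Recurrence is part of (2). For each integer $k$, apply Lévy's lemma to the events $\{V_{o,n}\ne v_{f(n+k)}\}$, $n>|k|$. For $k=\kappa$ only finitely many of them occur, so their conditional probabilities tend to zero. Thus $P(V_{o,n}=v_1\mid\mathcal F_{\tau_n(o)})-f(n+\kappa)\to0$. $\diamond$

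**Example 2. No limiting transition matrix.** Let $f(n)$ be the parity of the number of binary digits of $n$. The running averages of $f$ have lower limit $1/3$ and upper limit $2/3$. By Theorem 1, the same holds almost surely for the empirical frequency of the transition from $o$ to $v_1$. This recurrent walk on a finite graph therefore has no limiting transition matrix, either predictive or empirical.

We have not tried to minimize the number of colors. With one color, the walk on a finite strongly connected graph is always recurrent. With two it need not be, by Proposition 2. We do not know the least number of colors for which recurrence is undecidable.

## Appendix: Complements and proofs

### A.1 Complements for Section 2.3

*Proof of Proposition 1.* Let $I_i$ be the event that the vertex $i$ is visited infinitely often, and suppose that $P(I_i)>0$. We first show that $i$ has positive limiting frequency almost surely on $I_i$.

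Let $\mathbf w$ be a path from $x_0$ that ends at its first visit to $i$. Let $(i,\mathbf y)$ and $(i,\mathbf y')$ have the same transition counts, so that they also have the same last state. For every string $\mathbf u$, the paths $(\mathbf w,\mathbf y,\mathbf u)$ and $(\mathbf w,\mathbf y',\mathbf u)$ have the same probability. Hence
$$
P\big(\mathbf X\text{ begins with }(\mathbf w,\mathbf y),\,I_i\big)=P\big(\mathbf X\text{ begins with }(\mathbf w,\mathbf y'),\,I_i\big).
$$
Sum over $\mathbf w$. Given $I_i$, the process observed from its first visit to $i$ is thus Markov exchangeable and recurrent. By Theorem 7 of [9], it is a mixture of Markov chains, and $i$ is recurrent for almost all of them. A recurrent state of a finite chain is positive recurrent, which gives the claim.

Now let $(i,j)$ be an edge of color $c$. If $X_n=i$, the color $c$ is chosen with conditional probability at least $\alpha_c/(\sum_{c'}\alpha_{c'}+n)$. These bounds have infinite sum over any set of times of positive density. By Lévy's lemma, $c$ is chosen at $i$ infinitely often, almost surely on $I_i$.

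At the $k$th such choice, the edge $(i,j)$ is selected with conditional probability at least $\beta_{i,j}/(\sum_{j'}\beta_{i,j'}+k)$. By Lévy's lemma again, $I_j$ occurs almost surely on $I_i$. Some vertex is visited infinitely often, and the graph is strongly connected. Hence every $I_i$ has probability one. $\diamond$

*Proof of Proposition 2.* Exchanging the two sets if necessary, choose colors $a\in C_1\cap C_2$ and $b\in C_1\setminus C_2$. Consider six control states $0,\dots,5$. States $0,1,2$ have color set $C_2$, and states $3,4,5$ have color set $C_1$. The transitions are as follows.

- From $0$, every color leads to $1$.
- From $1$ and $2$, the color $a$ leads to the next state, and every other color leaves the state unchanged.
- From $3,4,5$, the color $b$ leads to $4,5,0$ respectively, and every other color leads to $1$.

To avoid multiple edges, take as vertices the pairs (new control state, color just used) produced by these transitions. The graph is strongly connected. Let $x_0=(0,b)$.

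Let $M$ be the current weight of $b$, let $N$ be the total current weight of $C_1$, and put
$$
Y=\frac{M(M+1)(M+2)}{N(N+1)(N+2)}.
$$
A step from states $3,4,5$ is a Pólya draw from $C_1$, so it preserves $Y$ in conditional mean. Call a step from states $0,1,2$ a *feeding step* if its color lies in $C_1$. That color is not $b$, so a feeding step multiplies $Y$ by $N/(N+3)$. The remaining steps do not change $Y$.

Let $W$ be the product of the factors $(N+3)/N$ over the feeding steps made so far. Then $YW$ is a nonnegative martingale, and it is almost surely bounded.

Each group of at most three consecutive draws from $C_1$ is preceded by at least two new feeding steps. Just before the $l$th feeding step, therefore, $N\le N_0+5l/2$, where $N_0$ is the initial value of $N$. At the $k$th entrance into state $3$,
$$
W\ge\prod_{l=1}^{2k}\left(1+\frac3{N_0+5l/2}\right)\ge\gamma k^{6/5}
$$
for some constant $\gamma>0$, so that $Y=O(k^{-6/5})$.

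At such an entrance, $Y$ is the conditional probability that the next three steps lead to $x_0$. Every return to $x_0$ occurs in this way. By Lévy's lemma, there are almost surely finitely many returns. $\diamond$

### A.2 Complements for Section 2.4

*Proof of Lemma 2.* A register program acts on finitely many registers holding nonnegative integers. An instruction either adds one to a register, or branches on whether a register is zero and subtracts one if it is not. From a program for $f$, one can construct a register program $\Gamma$ with two exits, labeled $0$ and $1$, that computes $f$ in the following sense [18]. Started with $k$ in its input register and zero in the others, it reaches the exit $f(k)$.

Add four registers $I,J,F,H$, and consider the following program.

1. Empty $F$, $H$ and the registers of $\Gamma$. Add one to $J$. Using $H$ as temporary storage, copy $J$ into $F$ and copy $I$ into the input register.
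2. Run $\Gamma$. Before each of its instructions, go to 1 if $F=0$, and otherwise subtract one from $F$.
3. At exit $b$, print $b$. Then add one to $I$ and go to 1.

Part 1 is a finite succession of loops, each of which decreases one register until it is zero. Part 2 decreases $F$. So the beginning of part 1 is reached from every instruction and every content of the registers. From then on, the program repeatedly attempts to compute $f(I)$, with a time limit $J$ that increases at each attempt. Since $f$ is total, it prints $f(k),f(k+1),\dots$, where $k$ is the value of $I$ when the beginning of part 1 is first reached.

To pass to two counters, represent the $t$th register by the exponent of the $t$th prime in the first counter. Replace each register instruction by a block of steps. The block begins by emptying the second counter, and by raising the first to one if it is zero. Let $p$ be the prime of the register concerned.

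- For an increment, the block moves the first counter into the second, and then moves it back multiplied by $p$.
- For a test, it moves the first counter into the second while keeping its residue modulo $p$ in the finite control. If the residue is zero, it moves back the quotient by $p$ and takes the branch for a nonzero register. Otherwise it moves back the whole value and takes the branch for a zero register.

The two print instructions become steps that enter a new state $q^\star$ with the bits $0$ and $1$. No other step enters $q^\star$. From $q^\star$ the machine proceeds to the block that adds one to $I$.

Every block is a finite succession of loops, each of which decreases one counter until it is zero. Hence every run reaches the beginning of a block. From there it simulates the register program exactly, from some instruction and some content of the registers. By the first part of the proof, its output reproduces $f$. $\diamond$
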